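# The Smooth Sum Rule from a Single Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main convergence theorem of Grünewälder, Gretton and Shawe-Taylor (2013), the uniform rate for the approximate sum rule. We subtract two normal equations and bound the difference by one sample average, whose variance is computed in a line. No regression rate is imported, no empirical covariance is inverted, and Markov's inequality is the only tail bound. The argument covers the general operator-valued kernel and misspecified models. It also shows that the norm of the estimated operator stays bounded, which the original paper obtains only conditionally.

## 1. Motivation

A least squares estimate is determined by a linear equation, and the equation is often easier to handle than its solution. The solution contains the inverse of a random covariance operator, and much of the effort in regression theory goes into controlling this inverse.

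The approximate sum rule of Song et al. (2009) is a case in point. Grünewälder, Gretton and Shawe-Taylor (2013), henceforth GGS, obtain it by composing a smooth operator with a mean embedding. They establish its rate in their Theorem 4.3, proved as Theorem E.6 of their supplement. The proof links a natural risk to a surrogate risk through a perturbation argument from Grünewälder et al. (2012). It then invokes the regression theorem of Caponnetto & De Vito (2007; see also Sutherland, 2017). That theorem carries the statistical difficulty. It rests on Bernstein inequalities in Hilbert spaces and on a comparison of empirical and population resolvents.

We replace this whole chain by a direct argument. The observation behind it is that the bound to be proved may depend on the norm of the estimate. We can therefore leave the estimate inside the residual of its own normal equation. The residual is linear in the pair of input and output features, so the estimate can be pulled out of the sample average at the price of its norm. What remains is an average of independent vectors.

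Other analyses of ridge regression are either heavier or do not reach this theorem, which asks for an excess risk of order $1/n$ with a regulariser as large as $\lambda=n^{-1/2}$. Li et al. (2022) obtain sharp rates for conditional mean embeddings, again through operator concentration. The closest elementary work is that of Mourtada & Rosasco (2022), who use exchangeability, the Sherman–Morrison identity and operator convexity. They assume a well-specified model, and their bias term is of order $\lambda$ where $\lambda^2$ is needed here. The stability bound of Vaškevičius & Zhivotovskiy (2020, Theorem 2.2) allows misspecification, but also has a bias term of order $\lambda$. Park & Muandet (2020) use only Chebyshev's inequality, and obtain a variance term of order $1/(n\lambda^2)$.

Our ingredients are familiar. Testing an optimality condition against the error is standard in the stability theory of kernel methods (Steinwart & Christmann, 2008, Chapter 5). Expanding an empirical process in an $L^2$-orthonormal basis is the usual calculation for finite dimensional classes (Koltchinskii, 2006). The natural risk and the excess surrogate risk can be read as squared operator and Hilbert–Schmidt norms, as in Mollenhauer & Koltai (2020). Our contribution is a combination of these ideas that needs no symmetrisation, contraction, localisation or matrix perturbation.

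Linear algebra and elementary probability suffice to read the paper. The only external result in the proofs is that a kernel determines its reproducing kernel Hilbert space (RKHS) uniquely (Micchelli & Pontil, 2005).

## 2. The Approximate Sum Rule

We work under the assumptions of GGS. The kernels $k$ on $X$ and $l$ on $Y$ are measurable and bounded, and their RKHSs $\mathcal H_X$ and $\mathcal H_Y$ have finite dimensions $p$ and $q$. We put $\kappa^2=\sup_x k(x,x)+\sup_y l(y,y)$.

### 2.1. The Space of Operators

Let $\mathbf A\in L(\mathcal H_Y)$ and $\mathbf B\in L(\mathcal H_X)$ be positive and self-adjoint, possibly singular. Define

$$\Xi(h,h')=\langle h,\mathbf Ah'\rangle_l\,\mathbf B,\qquad \Xi^*(f,f')=\langle f,\mathbf Bf'\rangle_k\,\mathbf A,\qquad \gamma=\|\mathbf A^{1/2}\|_{op}\|\mathbf B^{1/2}\|_{op}.$$

The following facts are Theorems 2.1 and 2.3 of GGS. We reprove them, in arbitrary dimension, by the standard feature map construction.

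**Theorem 2.1** (Proof in Supp. A). *Every $\mathbf F\in\mathcal H_\Xi$ is a linear operator from $\mathcal H_Y$ to $\mathcal H_X$ with $\|\mathbf F\|_{op}\le\gamma\|\mathbf F\|_\Xi$. The map $\mathbf F\mapsto\mathbf F^*$ is an isometric isomorphism from $\mathcal H_\Xi$ onto $\mathcal H_{\Xi^*}$.*

### 2.2. Risk Functions and Estimates

Let $\mathbb P$ and $\mathbb Q$ be probability measures on $X\times Y$ with the same conditional distribution of $y$ given $x$. We observe $n$ independent draws from $\mathbb P$ and $n$ from $\mathbb Q_X$. We write $\hat{\mathbb E}$ for the average over the first sample, and $\mathbb E$ for integration over $(x,y)\sim\mathbb P$ with the samples held fixed. For $\mathbf F\in\mathcal H_\Xi$ let

$$\mu(x)=\mathbb E[l(y,\cdot)|x],\qquad \mu_{\mathbf F}(x)=\mathbf F^*k(x,\cdot),\qquad r_{\mathbf F}(x,y)=l(y,\cdot)-\mu_{\mathbf F}(x).$$

Thus $\mathbb E[h|x]=\langle h,\mu(x)\rangle_l$ and $(\mathbf Fh)(x)=\langle h,\mu_{\mathbf F}(x)\rangle_l$. The natural and surrogate risks are

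$$\mathcal E_c[\mathbf F]=\sup_{\|h\|_l\le1}\mathbb E\langle h,\mu-\mu_{\mathbf F}\rangle_l^2,\qquad \mathcal E_s[\mathbf F]=\mathbb E\|r_{\mathbf F}\|_l^2 .$$

The approximation error of GGS is

$$\mathcal E_A[\mathbf F]=\max\{\mathcal E_c[\mathbf F]^{1/2},\eta^{1/4}\},\qquad \eta=\sup_{\|\mathbf G\|_\Xi\le1}\mathbb E\langle\mu_{\mathbf G},\mu-\mu_{\mathbf F}\rangle_l^2.$$

Our proof uses only that $\mathcal E_A^2\ge\mathcal E_c$.

Given $\lambda>0$ and an estimate $m_X^n\in\mathcal H_X$ of the mean embedding of $\mathbb Q_X$, the sum rule estimate is

$$m_Y^n=\mathbf E_n^*m_X^n,\qquad \mathbf E_n=\operatorname*{argmin}_{\mathbf F\in\mathcal H_\Xi}\ \hat{\mathbb E}\|r_{\mathbf F}\|_l^2+\lambda\|\mathbf F\|_\Xi^2 .$$

Its risk is $\mathcal E_m[m_Y^n]=\sup_{\|h\|_l\le1}(\mathbb E_{\mathbb Q_Y}h-\langle m_Y^n,h\rangle_l)^2$. The risk $\mathcal E_m[m_X^n]$ is defined likewise with $\mathbb Q_X$ and $k$.

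### 2.3. Assumptions

Let $\mathbf E_s$ be the minimiser of $\mathcal E_s$ of least norm. Define a seminorm and a positive self-adjoint operator $T$ on $\mathcal H_\Xi$ by

$$\|\mathbf F\|_{\mathbb P}^2=\mathbb E\|\mu_{\mathbf F}\|_l^2=\langle\mathbf F,T\mathbf F\rangle_\Xi .$$

Fix $\mathbb Q_X$ and constants $c\in[1,2]$, $R>0$ and $\rho\ge1$. Let $\mathfrak P$ consist of all $\mathbb P$ with $\mathbb Q_X\ll\mathbb P_X$ and $d\mathbb Q_X/d\mathbb P_X\le\rho$ for which

$$\mathbf E_s=T^{(c-1)/2}\mathbf G\quad\text{for some }\mathbf G\text{ with }\|\mathbf G\|_\Xi^2\le R. \tag{1}$$

Condition (1) is part (ii) of Definition 1 in Caponnetto & De Vito (2007), from which GGS take their class of priors. We do not need the other parts of that definition.

As in GGS (eq. 10), the mean estimate has a rate $\alpha\in\,]0,1]$. This means that for each $\epsilon>0$ there is a $C_\epsilon$ with

$$\limsup_{n\to\infty}\mathbb Q^n\big[\mathcal E_m[m_X^n]>C_\epsilon n^{-\alpha}\big]<\epsilon. \tag{2}$$

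The empirical mean has expected risk at most $\kappa^2/n$, so it satisfies (2) with $\alpha=1$.

## 3. Convergence Rates

### 3.1. One Identity and One Variance

The normal equations of $\mathbf E_n$ and $\mathbf E_s$ say that, for all $\mathbf G\in\mathcal H_\Xi$,

$$\hat{\mathbb E}\langle r_{\mathbf E_n},\mu_{\mathbf G}\rangle_l=\lambda\langle\mathbf E_n,\mathbf G\rangle_\Xi,\qquad \mathbb E\langle r_{\mathbf E_s},\mu_{\mathbf G}\rangle_l=0. \tag{3}$$

Take $\mathbf G$ to be the error $\mathbf U=\mathbf E_n-\mathbf E_s$. Since $r_{\mathbf E_n}=r_{\mathbf E_s}-\mu_{\mathbf U}$, the second equation becomes $\mathbb E\langle r_{\mathbf E_n},\mu_{\mathbf U}\rangle_l=-\|\mathbf U\|_{\mathbb P}^2$. Subtracting it from the first gives

$$\|\mathbf U\|_{\mathbb P}^2+\lambda\|\mathbf U\|_\Xi^2=(\hat{\mathbb E}-\mathbb E)\langle r_{\mathbf E_n},\mu_{\mathbf U}\rangle_l-\lambda\langle\mathbf E_s,\mathbf U\rangle_\Xi. \tag{4}$$

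The population norm already stands on the left, so there is no empirical norm to compare it with.

To control the right side, choose functions $f_j\in\mathcal H_X$ that form an orthonormal basis of the image of $\mathcal H_X$ in $L^2(\mathbb P_X)$. There are at most $p$ of them. Put

$$\zeta(x,y)=\big(l(y,\cdot),k(x,\cdot)\big)\in\mathcal H_Y\oplus\mathcal H_X,\qquad Z^2=\sum_j\big\|(\hat{\mathbb E}-\mathbb E)[f_j\zeta]\big\|^2 .$$

By independence of the sample points, for every $\mathbb P$,

$$\mathbb E_{\mathbb P^n}Z^2\le\frac1n\sum_j\mathbb E\big[f_j^2\|\zeta\|^2\big]\le\frac{p\kappa^2}{n}. \tag{5}$$

Applying Cauchy–Schwarz to (4) then gives the following bounds.

**Theorem 3.1** (Proof in Supp. B.1). *Assume (1) and let $\delta(\mathbf F)=Z(1+\gamma\|\mathbf F\|_\Xi)+\sqrt{R\lambda^c}$. Almost surely,*

$$\|\mathbf U\|_{\mathbb P}\le\delta(\mathbf E_n),\qquad \lambda\|\mathbf U\|_\Xi^2\le\delta(\mathbf E_s)\,\delta(\mathbf E_n).$$

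### 3.2. Estimation Error

The first inequality yields the theorem of GGS, and the second bounds the norm of the estimate.

**Theorem 3.2** (Proof in Supp. B.2). *Assume (2), let $\mathbf E_*$ minimise $\mathcal E_A$, and use any schedule with $n^{-1}\le\lambda_n\le n^{-1/c}$. For every $\epsilon>0$ there are constants $a_1,\dots,a_4$ such that*

$$\limsup_{n\to\infty}\sup_{\mathbb P\in\mathfrak P}(\mathbb P\otimes\mathbb Q)^n\Big[\mathcal E_m[m_Y^n]>\Big(\mathcal E_A[\mathbf E_*]\big(1+\sqrt{a_1+a_2\|\mathbf E_n\|_\Xi}\big)+a_3n^{-1/2}\Big)^2+a_4\|\mathbf E_n\|_\Xi^2\,n^{-\alpha}\Big]<\epsilon .$$

*One can take $a_2=0$, and if $\alpha=1$ one can also take $a_4=0$. Moreover, $\|\mathbf E_n\|_\Xi$ is bounded in probability, uniformly in $n$ and $\mathbb P\in\mathfrak P$.*

The display is Theorem E.6 of GGS. For the usual kernels, the approximation term can be identified exactly.

**Theorem 3.3** (Proof in Supp. B.3). *If $\mathbf A$ is invertible, then $\mathbf E_s$ minimises $\mathcal E_c$. If also $\alpha=1$, the threshold in Theorem 3.2 can be replaced by $\rho\big(\min_{\mathbf F}\mathcal E_c[\mathbf F]^{1/2}+a_3n^{-1/2}\big)^2$.*

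In this case we recover the leading constant of Theorem E.5 of GGS, without the term in $\eta$. The proof is an orthogonal projection, of the kind that describes the bias in Koopman operator regression (Kostic et al., 2023). It is not needed for Theorem 3.2.

### 3.3. A Short Note on the Statement

Two details of the original formulation need comment.

First, Theorem 4.3 in the main text of GGS prints the term $\|\mathbf E_n\|_\Xi^2n^{-\alpha}$ inside the square, whereas their supplement has it outside. Their sum rule in Section 4.1 uses the empirical mean. For this estimate we may take $a_4=0$, so the printed version follows too, whatever exponent is put in that term. For an arbitrary mean estimate with $\alpha<1$, the printed version fails (Supp. C.1).

Second, GGS do not specify $c$. At $c=2$, our range of schedules contains the finite dimensional schedule $n^{-1/2}$ of Caponnetto & De Vito. For every $c$ it contains $n^{-1/c}$, the limit of their schedule $n^{-b/(bc+1)}$ as $b\to\infty$. The schedule $n^{-1/2}$ is also covered for each individual $\mathbb P$, because $\mathbf E_s\perp\ker T$ implies (1) with $c=2$ and some $R$. The remaining reading asks for uniformity over a class with $c<2$ under the schedule $n^{-1/2}$, and that statement is false (Supp. C.2).

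## 4. Conclusion

The rate of the approximate sum rule follows from identity (4) and the variance bound (5). Our constants grow polynomially in $1/\epsilon$. This suffices for the theorem, which prescribes no dependence on $\epsilon$, although exponential inequalities give better confidence bounds. It would be interesting to find an equally short argument for infinite dimensional $\mathcal H_X$ with decaying eigenvalues.

# SUPPLEMENTARY

## A. Section 2: The Approximate Sum Rule – Proofs

*Proof of Theorem 2.1.* For Hilbert–Schmidt operators $\mathbf S:\mathcal H_Y\to\mathcal H_X$, put $J\mathbf S=\mathbf B^{1/2}\mathbf S\mathbf A^{1/2}$. The null space of $J$ is closed, and we give the range of $J$ the Hilbert structure of $(\ker J)^\perp$. The rank one operator $\mathbf S_{h,f}=\langle\cdot,\mathbf A^{1/2}h\rangle_l\mathbf B^{1/2}f$ satisfies

$$\langle\mathbf S,\mathbf S_{h,f}\rangle_{HS}=\langle(J\mathbf S)h,f\rangle_k,\qquad J\mathbf S_{h,f}=\Xi(\cdot,h)f .$$

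Hence $\mathbf S_{h,f}\perp\ker J$, and the range of $J$ has reproducing kernel $\Xi$. It therefore equals $\mathcal H_\Xi$, and $\|\mathbf F\|_\Xi=\min\{\|\mathbf S\|_{HS}:J\mathbf S=\mathbf F\}$.

The operator norm bound follows from $\|\mathbf S\|_{op}\le\|\mathbf S\|_{HS}$. The same description applies to $\Xi^*$. The isometry follows since $(J\mathbf S)^*=\mathbf A^{1/2}\mathbf S^*\mathbf B^{1/2}$ and $\|\mathbf S^*\|_{HS}=\|\mathbf S\|_{HS}$. □

## B. Section 3: Convergence Rates – Proofs

### B.1. Proof of Theorem 3.1

Write $D^2=\|\mathbf U\|_{\mathbb P}^2+\lambda\|\mathbf U\|_\Xi^2$. We bound the two terms on the right of (4).

**(a)** The functions in $\mathcal H_X$ that vanish $\mathbb P_X$-a.e. form a finite dimensional space. They therefore all vanish outside one null set, which the sample almost surely avoids. The coordinates of any $\mu_{\mathbf G}$ lie in $\mathcal H_X$. Outside this null set we can thus write $\mu_{\mathbf G}=\sum_jf_ju_j$, with $u_j\in\mathcal H_Y$ and $\sum_j\|u_j\|_l^2=\|\mathbf G\|_{\mathbb P}^2$.

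We also have $r_{\mathbf F}=L_{\mathbf F}\zeta$, where the linear map $L_{\mathbf F}(h,f)=h-\mathbf F^*f$ has norm at most $1+\gamma\|\mathbf F\|_\Xi$. By Cauchy–Schwarz,

$$(\hat{\mathbb E}-\mathbb E)\langle r_{\mathbf F},\mu_{\mathbf G}\rangle_l=\sum_j\big\langle L_{\mathbf F}(\hat{\mathbb E}-\mathbb E)[f_j\zeta],u_j\big\rangle_l\le Z(1+\gamma\|\mathbf F\|_\Xi)\|\mathbf G\|_{\mathbb P}.$$

This holds for all $\mathbf F$ and $\mathbf G$ simultaneously, so both may depend on the sample.

**(b)** Every eigenvalue $t$ of $T$ satisfies $\lambda^{2-c}t^{c-1}\le\max\{t,\lambda\}\le t+\lambda$. Hence (1) gives

$$\lambda|\langle\mathbf E_s,\mathbf U\rangle_\Xi|\le\sqrt R\,\lambda\|T^{(c-1)/2}\mathbf U\|_\Xi\le\sqrt{R\lambda^c}\,D .$$

**(c)** Inserting (a) and (b) into (4) gives $D^2\le\delta(\mathbf E_n)D$. Thus $\|\mathbf U\|_{\mathbb P}\le D\le\delta(\mathbf E_n)$, which is the first claim. For the second, (3) gives

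$$\lambda\langle\mathbf E_n,\mathbf U\rangle_\Xi=\hat{\mathbb E}\langle r_{\mathbf E_s}-\mu_{\mathbf U},\mu_{\mathbf U}\rangle_l\le(\hat{\mathbb E}-\mathbb E)\langle r_{\mathbf E_s},\mu_{\mathbf U}\rangle_l .$$

Subtracting $\lambda\langle\mathbf E_s,\mathbf U\rangle_\Xi$ and applying (a) and (b), we get $\lambda\|\mathbf U\|_\Xi^2\le\delta(\mathbf E_s)D\le\delta(\mathbf E_s)\delta(\mathbf E_n)$. □

### B.2. Proof of Theorem 3.2

**(a)** The risk $\mathcal E_s[\mathbf F]$ differs from $\mathbb E\|\mu-\mu_{\mathbf F}\|_l^2$ by a constant, so $\mathbf E_s$ minimises the latter. Therefore

$$\mathcal E_c[\mathbf E_s]\le\mathbb E\|\mu-\mu_{\mathbf E_s}\|_l^2\le\mathbb E\|\mu-\mu_{\mathbf E_*}\|_l^2\le q\,\mathcal E_c[\mathbf E_*]\le q\,\mathcal E_A[\mathbf E_*]^2 .$$

The third inequality comes from summing over an orthonormal basis of $\mathcal H_Y$.

**(b)** For $\|h\|_l\le1$ we have

$$\mathbb E_{\mathbb Q_Y}h-\langle m_Y^n,h\rangle_l=\mathbb E_{\mathbb Q_X}\langle h,\mu-\mu_{\mathbf E_s}-\mu_{\mathbf U}\rangle_l+\big(\mathbb E_{\mathbb Q_X}\mathbf E_nh-\langle m_X^n,\mathbf E_nh\rangle_k\big).$$

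Since $(\mathbb E_{\mathbb Q_X}g)^2\le\rho\,\mathbb Eg^2$ for every $g\in L^2(\mathbb P_X)$, it follows that

$$\mathcal E_m[m_Y^n]^{1/2}\le\sqrt\rho\,\big(\mathcal E_c[\mathbf E_s]^{1/2}+\|\mathbf U\|_{\mathbb P}\big)+\gamma\|\mathbf E_n\|_\Xi\,\mathcal E_m[m_X^n]^{1/2}. \tag{6}$$

**(c)** By (5) and Markov's inequality, the event $Z^2\le2p\kappa^2/(\epsilon n)$ fails with probability at most $\epsilon/2$, for every $\mathbb P$ and $n$. Since $\lambda_n^c\le1/n$, on this event all $\mathbf F$ satisfy

$$\delta(\mathbf F)\le K(1+\|\mathbf F\|_\Xi)\,n^{-1/2},\qquad K=\max\{1,\gamma\}\,\kappa\sqrt{2p/\epsilon}+\sqrt R. \tag{7}$$

The event $\mathcal E_m[m_X^n]\le C_{\epsilon/2}n^{-\alpha}$ does not involve $\mathbb P$. By (2), its failure probability has upper limit below $\epsilon/2$. On both events, we insert (a), Theorem 3.1 and (7) into (6). Using $\alpha\le1$, we obtain

$$\mathcal E_m[m_Y^n]^{1/2}\le\sqrt\rho\,\big(\sqrt q\,\mathcal E_A[\mathbf E_*]+Kn^{-1/2}\big)+\big(\sqrt\rho K+\gamma C_{\epsilon/2}^{1/2}\big)\|\mathbf E_n\|_\Xi\,n^{-\alpha/2}.$$

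Now $(u+v)^2\le2u^2+2v^2$ proves the displayed statement of the theorem, with

$$a_1=2\rho q,\qquad a_2=0,\qquad a_3=\sqrt{2\rho}\,K,\qquad a_4=2\big(\sqrt\rho K+\gamma C_{\epsilon/2}^{1/2}\big)^2 .$$

**(d)** It remains to bound the norm. Put $w=\|\mathbf U\|_\Xi/(1+\|\mathbf E_s\|_\Xi)$. On the first event in (c), the second inequality of Theorem 3.1, together with (7) and $n\lambda_n\ge1$, gives $w^2\le K^2(1+w)$. Hence $w\le1+K^2$.

Also $\|T\|_{op}\le\gamma^2\kappa^2$, so (1) gives $\|\mathbf E_s\|_\Xi\le\sqrt R\max\{1,\gamma\kappa\}$. On this event, $\|\mathbf E_n\|_\Xi$ is therefore bounded by a constant independent of $n$ and $\mathbb P$. If $\alpha=1$, the term with $a_4$ can then be absorbed by enlarging $a_3$. □

### B.3. Proof of Theorem 3.3

Let $h\in\mathcal H_Y$ and $f\in\operatorname{ran}\mathbf B$. As $\mathbf A$ is invertible, $\mathbf G=\langle\cdot,h\rangle_lf$ lies in $\mathcal H_\Xi$, and $\mu_{\mathbf G}(x)=f(x)h$. The second equation in (3) then says that $\mathbb E[h|\cdot]-\mathbf E_sh$ is orthogonal to $\operatorname{ran}\mathbf B$ in $L^2(\mathbb P_X)$.

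By Supp. A, every $\mathbf Fh$ lies in $\operatorname{ran}\mathbf B^{1/2}=\operatorname{ran}\mathbf B$. By Pythagoras, $\mathbf E_sh$ is at least as close to $\mathbb E[h|\cdot]$ as $\mathbf Fh$ is. Taking the supremum over $\|h\|_l\le1$ gives $\mathcal E_c[\mathbf E_s]\le\mathcal E_c[\mathbf F]$.

If $\alpha=1$, steps (c) and (d) of B.2 bound the other terms of (6) by a constant times $n^{-1/2}$, which gives the stated threshold. □

## C. Section 3: Convergence Rates – Supplementary Results

In both examples $\mathbf A$ and $\mathbf B$ are identities and the conditional expectation lies in $\mathcal H_\Xi$, so $\mathcal E_A[\mathbf E_*]=0$.

### C.1. The Position of the Mean Term

Let $X$ and $Y$ be single points with $k=l=1$, so that $\mathbf E_n=1/(1+\lambda_n)$. The estimate $m_X^n=1-n^{-\alpha/2}$ satisfies (2), and $\mathcal E_m[m_Y^n]\ge n^{-\alpha}$. With the mean term inside the square, the threshold would be $O(n^{-2\alpha}+n^{-1})$. For $\alpha<1$ it is exceeded for all large $n$.

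### C.2. The Schedule $n^{-1/2}$ for $c<2$

Let $X=Y=[0,1]$, $k(x,x')=1+xx'$ and $l(y,y')=yy'$. We identify $\mathcal H_Y$ with $\mathbb R$, and $\mathbf F$ with $(w_0,w_1)\in\mathbb R^2$, where $\mu_{\mathbf F}(x)=w_0+w_1x$. Let $\mathbb Q_X$ be the point mass at $0$. The empirical mean is then exact, and we may take $\alpha=1$.

Given $n$, put $s=n^{-1/4}$, so that $\lambda_n=s^2$. Put $\theta=\theta_0s^{c-1}$, where $\theta_0=\min\{1,\sqrt{R/6}\}$. Under $\mathbb P$, let $x$ be uniform on $\{0,s\}$ and let $y=\theta x$. This model is noise free, the density ratio is at most $2$, and

$$\mathbf E_s=(0,\theta),\qquad T=\begin{pmatrix}1&s/2\\ s/2&s^2/2\end{pmatrix}.$$

The least eigenvalue of $T$ is at least $\det T/\operatorname{tr}T\ge s^2/6$. Hence $\|T^{-(c-1)/2}\mathbf E_s\|_\Xi^2\le6\theta_0^2\le R$, and (1) holds.

Let $\pi$ be the fraction of sample points equal to $s$. Solving the two normal equations gives

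$$m_Y^n=w_0=\frac{\pi s\theta}{(1+s^2)(1+\pi)-\pi^2}\ge\frac{\pi s\theta}{4},$$

while the true embedding of $\mathbb Q_Y$ is $0$. With probability at least $1/2$ we have $\pi\ge1/2$, and then $\mathcal E_m[m_Y^n]\ge\theta_0^2n^{-c/2}/64$.

Since $\mathbf E_s$ has zero empirical loss, $\|\mathbf E_n\|_\Xi\le\|\mathbf E_s\|_\Xi\le1$. The threshold in either version of the theorem is therefore $O(1/n)$, and the uniform statement fails for $c<2$ under this schedule.
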